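\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\alph*),leftmargin=0.7cm,itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lip}{lip}
\def\vx{{\bf x}}\def\vy{{\bf y}}\def\vz{{\bf z}}\def\vv{{\bf v}}
\def\vg{{\bf g}}\def\vzero{{\bf 0}}
\def\BR{\mathbb R}\def\BE{\mathbb E}\def\BP{\mathbb P}
\def\fF{\mathcal F}\def\fI{\mathcal I}\def\fK{\mathcal K}\def\fQ{\mathcal Q}

\title{A Black-Box Transfer of Lower Bounds from Smooth\\ to Generalized-Smooth Nonconvex Optimization}
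\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is $\ell$-smooth if its Hessian has norm at most $\ell(\|\nabla f\|)$, and affine $\ell$ gives $(L_0,L_1)$-smoothness.
A lower bound for finding $\epsilon$-stationary points of such functions was recently obtained for one oracle and for affine $\ell$ with $L_0>0$.
We prove an extension theorem that turns an \emph{arbitrary} smooth function, with smoothness constant of order $\ell(\epsilon)$, into an $\ell$-smooth function that is at least as hard.
It holds for every continuous nondecreasing $\ell$, including the case $L_0=0$.
As a result, dimension-free lower bounds for smooth problems transfer to $\ell$-smooth problems in stochastic, variance-reduced, finite-sum, zeroth-order, parallel and distributed oracle models.
We use this to determine the stochastic first-order complexity for every $\ell$.
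Let $I(g)=\int_0^g t\,{\rm d}t/\ell(t)$, let $\Delta$ be the initial gap, and let the noise have $p$th moment at most $\sigma^p$ with $p\in(1,2]$.
Up to one logarithmic factor and an arbitrarily small relative change of $\Delta$, the complexity is the supremum of $\Delta\ell(g)g^{-2}(1+(\sigma/g)^{p/(p-1)})$ over all $g\ge\epsilon$ with $I(g)\le\Delta$.
In particular, it is finite if $\Delta<I(\infty)$ and infinite if $\Delta>I(\infty)$.
\end{abstract}

\section{Introduction}

The curvature met in neural network training is often larger where the gradient is larger \citep{zhang2020gradient}.
We therefore consider the nonconvex problem $\min_{\vx\in\BR^d}f(\vx)$ under the $\ell$-smoothness condition of \citet{li2023convex},
\begin{equation}\label{eq:intro}
\Norm{\nabla^2f(\vx)}\le\ell\big(\Norm{\nabla f(\vx)}\big),
\end{equation}
where $\ell$ is nondecreasing.
A constant $\ell$ gives standard smoothness, and $\ell(g)=L_0+L_1g$ gives $(L_0,L_1)$-smoothness \citep{zhang2020gradient,zhang2020improved}.
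Power laws and faster growth have also been studied \citep{chen2023generalized,tyurin2025unified}.
The goal is a point with $\Norm{\nabla f(\vx)}\le\epsilon$, given that $f(\vzero)-\inf f\le\Delta$.

For constant $\ell$, lower bounds are available in many models.
They cover exact derivatives \citep{carmon2020lower}, stochastic gradients \citep{arjevani2023lower}, finite sums \citep{fang2018spider,peng2026dense}, networks \citep{lu2021optimal}, asynchronous workers \citep{tyurin2023optimal}, and function values \citep{xia2026global}.
Under generalized smoothness, the nonconvex lower bounds long concerned particular algorithms only \citep{zhang2020gradient,li2023convex,hubler2024parameter,crawshaw2025complexity}.
Recently, \citet{liang2026complexity} proved that every randomized method needs
\begin{equation}\label{eq:LL}
\Omega\left(\frac{(L_0+L_1\epsilon)\Delta}{\epsilon^2}\Big(1+\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\right)
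\end{equation}
calls to a stochastic first-order oracle (SFO) whose noise has $p$th moment at most $\sigma^p$, and that normalized SGD attains this bound.
Their proof redesigns the hard function of \citet{carmon2020lower}.
It treats one oracle and affine $\ell$, and it needs $L_0>0$, with a dimension that diverges as $L_0\to0$.

The expression (\ref{eq:LL}) is the smooth lower bound evaluated at $L=\ell(\epsilon)$.
In this paper, we show that this substitution is valid in general, whatever the hard instance is.
It does not follow from an inclusion of classes.
A nonconstant $(0,L_1)$-smooth function has no stationary point at all, so no smooth function with an isolated minimizer belongs to that class.
Our results are stated in terms of the integral
\begin{equation}\label{eq:I}
I(g):=\int_0^g\frac{t\,{\rm d}t}{\ell(t)}.
\end{equation}
If $\Delta<I(\epsilon)$, then the initial point is already $\epsilon$-stationary. Beyond that regime, we prove the following.
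\begin{itemize}[leftmargin=0.7cm]
\item \emph{An extension theorem} (Theorem~\ref{thm:extension}).
Let $h$ be any $c\ell(\epsilon)$-smooth function that is bounded below.
After adding variables and a known convex term, we modify $h$ into an $\ell$-smooth function.
The modification takes place only above the $O(\epsilon)$-stationary points of $h$ and inside a hidden cone.
It preserves unbiasedness, moment bounds on the noise, and smoothness of the samples.
\item \emph{A transfer theorem} (Theorem~\ref{thm:transfer}).
An algorithm for $\ell$-smooth problems yields an algorithm for $c\ell(\epsilon)$-smooth problems with the same schedule of queries.
Hence dimension-free oracle lower bounds for the smooth class carry over.
\item \emph{The SFO complexity for every $\ell$} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Up to a logarithmic factor, it is
\begin{equation}\label{eq:Q}
\fQ(\Delta):=\sup\left\{\frac{\Delta\,\ell(g)}{g^2}\Big(1+\Big(\frac\sigma g\Big)^{\frac p{p-1}}\Big):\ g\ge\epsilon,\ I(g)\le\Delta\right\},\qquad\sup\emptyset:=0,
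\end{equation}
where $\Delta$ is scaled by $1-\eta$ in the lower bound and by $1+\eta$ in the upper bound, for any fixed $\eta\in(0,1)$.
Thus the hardest gradient level can be far above $\epsilon$, and dimension-free guarantees cease to exist exactly at $\Delta=I(\infty)$.
\end{itemize}
For affine $\ell$, these results extend (\ref{eq:LL}) to $L_0=0$ and give the optimal dependence on $L_1$ for variance reduction.
They also give a communication lower bound, which \citet{liang2026complexity} proposed as future work.

\paragraph{Paper Organization}
Section~\ref{sec:pre} fixes the function classes and oracle models.
Section~\ref{sec:construction} builds the extension, and Section~\ref{sec:lower} derives the transfer theorem and the SFO lower bound.
Section~\ref{sec:upper} gives the upper bound and compares with earlier work.
Section~\ref{sec:other} treats further settings, and Section~\ref{sec:conclusion} concludes.
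All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

This section sets up the notation and the models to which the transfer applies.

\subsection{Notations}

Norms of vectors are Euclidean, and $\Norm{Y}_{L^p}:=(\BE\Norm{Y}^p)^{1/p}$ for a random vector $Y$.
For $p\in(1,2]$, we write $r:=p/(p-1)$.
The local Lipschitz constant of a map $\Phi$ is
\[
\lip\Phi(\vx):=\limsup_{\vy,\vy'\to\vx,\ \vy\ne\vy'}\frac{\Norm{\Phi(\vy)-\Phi(\vy')}}{\Norm{\vy-\vy'}}.
\]
For a random map, $\lip_q$ denotes the same quantity with the $L^q$ norm in the numerator.
These constants obey the sum, product and chain rules as inequalities.
If $f$ is $C^2$, then $\lip\nabla f=\Norm{\nabla^2f}$.
Throughout, $\eta\in(0,1)$ is fixed.
The letters $c$ and $C$ denote positive constants that depend only on $\eta$, while $c_p$ and $C_p$ may also depend on $p$.

\subsection{Problem Setting}

\paragraph{The function class}
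A \emph{profile} is a continuous nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.
A differentiable function $f$ is \emph{$\ell$-smooth} if $\lip\nabla f\le\ell(\Norm{\nabla f})$ everywhere.
The class $\fF(\ell,\Delta)$ contains all $\ell$-smooth $f:\BR^d\to\BR$, in all dimensions, with $f(\vzero)-\inf f\le\Delta$.
For a constant $L$, the class $\fF(L,\Delta)$ is the usual smooth class.
We call $f$ \emph{$(L_0,L_1)$-smooth} if
\begin{equation}\label{eq:twopoint}
\Norm{\nabla f(\vx)-\nabla f(\vy)}\le(L_0+L_1\Norm{\nabla f(\vx)})\Norm{\vx-\vy}\quad\text{whenever}\quad L_1\Norm{\vx-\vy}\le1.
\end{equation}

\paragraph{The oracle class}
An \emph{instance} is a random $C^1$ function $f(\cdot;\xi)$ such that $\BE f(\vx;\xi)=f(\vx)$ and $\BE\nabla f(\vx;\xi)=\nabla f(\vx)$.
The seed $\xi$ is either drawn by the oracle or, for a finite sum, is a uniform index in $[n]$ that the algorithm may choose.
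Fix $p\in(1,\infty]$. For $\sigma\in[0,\infty]$, the class $\fI(\ell,\Delta,\sigma)$ contains the instances with $f\in\fF(\ell,\Delta)$ and
\[
\Norm{\nabla f(\vx;\xi)-\nabla f(\vx)}_{L^p}\le\sigma\quad\text{for all }\vx.
\]
For $q\in[2,\infty]$, the subclass $\fI_q(\ell,\Delta,\sigma)$ also requires
\begin{equation}\label{eq:averaged}
\lip_q\nabla f(\cdot;\xi)(\vx)\le\ell(\Norm{\nabla f(\vx)})\quad\text{for all }\vx.
\end{equation}
For a constant profile, this is mean-squared smoothness if $q=2$ and individual smoothness if $q=\infty$.

\paragraph{The algorithm class}
A query consists of a point and a \emph{handle}, which names a component, a fresh seed, or a seed drawn earlier.
An \emph{oracle model} specifies whether the answer is the value of $f(\cdot;\xi)$ at the point, its gradient, or both.
It may impose any rules on the handles and the timing of the queries, and any cost that depends only on these.
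For example, it may limit the reuse of seeds, count parallel rounds, or prescribe which machine issues a query and when other machines learn the answer.
The algorithms are otherwise arbitrary randomized procedures.
They respect the rules and their budget on every sequence of answers, by halting if necessary.

\paragraph{Complexity measures}
In the SFO model, each query draws a fresh seed and returns the gradient.
We let $m_\epsilon(\ell,\Delta,\sigma)$ be the least $N$ such that some SFO algorithm with at most $N$ queries returns an $\epsilon$-stationary point with probability at least $0.99$ on every instance in $\fI(\ell,\Delta,\sigma)$.
By Markov's inequality, our lower bounds also apply to the criterion $\BE\Norm{\nabla f(\hat\vx)}\le\epsilon/100$.

The next lemma collects basic facts. Its first part is a version of the classical estimate of \citet{nagumo1937} for differential equations; see also \citet{li2023convex}.

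\begin{lemma}\label{lem:basic}
Let $\ell$ be a profile and let $I$ be defined by (\ref{eq:I}).
\begin{enumerate}
\item If $f$ is $\ell$-smooth, then $I(\Norm{\nabla f(\vx)})\le f(\vx)-\inf f$ for all $\vx$.
\item For $g>0$ and $a\ge1$, it holds that $I(g)\ge g^2/(2\ell(g))$ and $I(ag)\le a^2I(g)$.
\item Condition (\ref{eq:twopoint}) implies $\ell$-smoothness for $\ell(g)=L_0+L_1g$.
Conversely, for $\ell(g)=(L_0+L_1g)/2$, $\ell$-smoothness implies (\ref{eq:twopoint}), and instances in $\fI_q$ satisfy (\ref{eq:twopoint}) with $\Norm{\nabla f(\vx;\xi)-\nabla f(\vy;\xi)}_{L^q}$ on the left.
\end{enumerate}
\end{lemma}

\section{Construction of the $\ell$-Smooth Extension}\label{sec:construction}

Let $h\in\fF(L,\Delta_0)$ be defined on $\BR^d$, where $L=c\ell(\epsilon)$ and $\Delta_0>0$.
We add a variable $\vz\in\BR^k$ and fix a unit vector $\vv\in\BR^k$.
A known potential holds $\vz$ near the origin, except in a cone around $\vv$ where the function descends.
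When $\nabla h(\vx)$ is small, a gate removes the barrier between the origin and the cone.
The resulting function has a large gradient everywhere.
We then flatten it deep inside the cone, almost as quickly as $\ell$ permits.

We replace $h(\vx)$ by $\frac{L}{4\epsilon^2}(h(2\epsilon\vx/L)-\inf h)$ and $\ell(g)$ by $\ell(2\epsilon g)/L$.
This multiplies gaps and the integral $I$ by $L/(4\epsilon^2)$, and it lets us assume
\begin{equation}\label{eq:units}
L=1,\qquad\epsilon=\tfrac12,\qquad\ell(\tfrac12)=1/c,\qquad\inf h=0.
\end{equation}
For $\kappa\in(0,1/2]$, we set
\begin{equation}\label{eq:constants}
M:=\frac4{\kappa^2},\qquad\Gamma:=4(M+5),\qquad\theta_0:=\frac{M-4}{1+\kappa},\qquad A:=\frac{(M+4)^2}{(1-\kappa)\theta_0}.
\end{equation}
Since $A/\theta_0\to1$ as $\kappa\to0$, we can fix $\kappa$, depending only on $\eta$, such that $A/\theta_0\le1+\eta$.
The hidden cone is
\[
\fK_\vv:=\{\vz\in\BR^k:M\inner\vv\vz>\Norm\vz\}.
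\]

Let $S$ be the $C^2$ step function that equals $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$. We define
\[
\omega(t):=1-S(t-1),\qquad\psi(t):=\int_{-\infty}^tS(\tau)\,{\rm d}\tau,\qquad\beta(t):=\int_t^\infty S(\tau+M+3)S(2-\tau)\,{\rm d}\tau.
\]
The function $\Norm{\nabla h}^2$ need not be differentiable, so we build the gate from the Moreau envelope:
\[
\gamma(\vx):=h(\vx)-\min_{\vy\in\BR^d}\big\{h(\vy)+\Norm{\vy-\vx}^2\big\},\qquad\chi(\vx):=\omega(\gamma(\vx)/\Gamma).
\]

\begin{lemma}\label{lem:gate}
The gate $\chi:\BR^d\to[0,1]$ has the following properties.
\begin{enumerate}
\item If $\chi(\vx)<1$, then $\Norm{\nabla h(\vx)}>8$. If $\Norm{\nabla h(\vx)}^2>12\Gamma$, then $\chi=0$ near $\vx$.
\item Everywhere, $\Norm{\nabla\chi}\le2\Norm{\nabla h}/\Gamma$ and $\Norm{\nabla\chi}+\lip\nabla\chi\le C$.
\end{enumerate}
\end{lemma}

Next we introduce
\begin{gather*}
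\nu(\vz):=\sqrt{1+\Norm\vz^2},\qquad\rho(\vx):=\sqrt{1+\Delta_0+\Norm\vx^2},\qquad R(\vx,\vz):=\sqrt{\rho(\vx)^2+\Norm\vz^2},\\
s:=\nu+2R,\qquad w:=M\inner\vv\vz-\nu,\qquad\Lambda:=\omega(w/\rho),
\end{gather*}
and combine them into
\begin{equation}\label{eq:u}
u(\vx,\vz):=s(\vx,\vz)+\Lambda(\vx,\vz)\,h(\vx)-\psi(w)+\chi(\vx)\,\beta(w).
\end{equation}
The last three terms are all nonincreasing in $w$, so their derivatives in $\vz$ cannot cancel one another.

\begin{lemma}\label{lem:u}
The function $u$ in (\ref{eq:u}) has the following properties.
\begin{enumerate}
\item Everywhere, $\Norm{\nabla\Lambda}\le C/\rho$, $\Norm{\nabla^2\Lambda}\le C/\rho^2$, and $\lip\nabla u\le C$.
\item Everywhere, $\Norm{\nabla u}>1/2$.
\item If $\vz\notin\fK_\vv$, then $\Lambda=1$ and $u=h+s+\chi\beta(w)>0$ near $(\vx,\vz)$. Moreover, $u(\vzero,\vzero)\le2\Delta_0+C$.
\item If $u(\vx,\vz)\le0$, then $\Lambda=0$ near $(\vx,\vz)$, and at this point
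\[
M-4\le\Norm{\nabla u}\le M+4\qquad\text{and}\qquad\lip\nabla u\le\min\{4,\ 4M/|u|\}.
\]
Moreover, $\inf u=-\infty$.
\end{enumerate}
\end{lemma}

It remains to flatten $u$. Let $\bar\ell(g):=\ell(\min\{g,\epsilon\})$, so that $\bar\ell\le\ell$.
We set $\theta(t):=\theta_0$ for $t\ge-\Delta_0$. For $t<-\Delta_0$, we define $\theta(t)\in[0,\theta_0)$ by
\begin{equation}\label{eq:theta}
A\int_{\theta(t)}^{\theta_0}\frac{{\rm d}\tau}{\bar\ell(\tau)}=-\Delta_0-t,
\end{equation}
with $\theta(t):=0$ if there is no solution. The extension is
\[
f_\vv:=\phi\circ u,\qquad\text{where}\quad\phi(t):=\frac1{\theta_0}\int_0^t\theta(\tau)\,{\rm d}\tau.
\]
Undoing the normalization (\ref{eq:units}), which includes adding $\inf h$ back to $f_\vv$, gives our main structural result.

\begin{theorem}[Extension]\label{thm:extension}
There are $c,C>0$, depending only on $\eta$, such that the following holds.
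Let $\ell$ be a profile, let $\epsilon,\Delta_0>0$ with $I(\epsilon)<\infty$, and set
\begin{equation}\label{eq:parameters}
L:=c\,\ell(\epsilon),\qquad\Delta_1:=(1+\eta)I(\epsilon)+3\Delta_0+\frac{C\epsilon^2}{\ell(\epsilon)}.
\end{equation}
For every $h\in\fF(L,\Delta_0)$, every $k\ge1$ and every unit vector $\vv\in\BR^k$, the function $f_\vv$ satisfies:
\begin{enumerate}
\item $f_\vv\in\fF(\bar\ell,\Delta_1)\subseteq\fF(\ell,\Delta_1)$.
\item If $\vz\notin\fK_\vv$ and $\Norm{\nabla h(\vx)}>C\epsilon$, then $f_\vv=h+s$ near $(\vx,\vz)$, where $s$ depends on neither $h$ nor $\vv$.
\item If $\vz\notin\fK_\vv$, then $\Norm{\nabla f_\vv(\vx,\vz)}>\epsilon$ and $f_\vv(\vx,\vz)-\inf f_\vv>\Delta_0$.
\item Wherever $\Norm{\nabla f_\vv}\le\epsilon$, it holds that $f_\vv-\inf f_\vv\le(1+\eta)I(\Norm{\nabla f_\vv})$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:basic}(a) and property (c) at the origin, the gap of $f_\vv$ must be at least $I(\epsilon)$.
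Property (d) says that $f_\vv$ has no spurious approximate stationary points, however many local minima and saddle points $h$ has.
\end{remark}

\section{The Transfer of Lower Complexity Bounds}\label{sec:lower}

We first extend the samples. Given an instance $h(\cdot;\xi)$, we split its noise into an affine part and a remainder,
\[
e(\vx;\xi):=h(\vx;\xi)-h(\vx),\qquad e_0(\vx;\xi):=e(\vzero;\xi)+\inner{\nabla e(\vzero;\xi)}{\vx},\qquad e_1:=e-e_0,
\]
and we switch off the remainder inside the cone:
\begin{equation}\label{eq:samples}
f_\vv(\vx,\vz;\xi):=f_\vv(\vx,\vz)+e_0(\vx;\xi)+\Lambda(\vx,\vz)\,e_1(\vx;\xi).
\end{equation}

\begin{lemma}\label{lem:samples}
The constants of Theorem~\ref{thm:extension} can be chosen such that the following holds.
\begin{enumerate}
\item If $h(\cdot;\xi)\in\fI(L,\Delta_0,\sigma)$, then $f_\vv(\cdot;\xi)\in\fI(\bar\ell,\Delta_1,C\sigma)$. The same is true for the classes $\fI_q$.
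\item If $\vz\notin\fK_\vv$ and $\Norm{\nabla h(\vx)}>C\epsilon$, then $f_\vv(\cdot;\xi)=h(\cdot;\xi)+s$ near $(\vx,\vz)$ for every $\xi$.
\end{enumerate}
\end{lemma}

Consequently, an algorithm is unlikely to learn anything about $\vv$ before it has queried an approximate stationary point of $h$.

\begin{theorem}[Transfer]\label{thm:transfer}
Fix an oracle model and $\delta\in(0,1)$, and let $L$ and $\Delta_1$ be given by (\ref{eq:parameters}).
Suppose that an algorithm $\mathsf A$ makes at most $N<\infty$ queries and returns an $\epsilon$-stationary point with probability at least $1-\delta$ on every instance in $\fI(\ell,\Delta_1,C\sigma)$.
Then, in the same model and within the same budget:
\begin{enumerate}
\item Some algorithm queries a $C\epsilon$-stationary point with probability at least $1-2\delta$ on every instance in $\fI(L,\Delta_0,\sigma)$.
\item If $p\ge2$, then for every distribution over instances in $\fI(L,\Delta_0,\sigma)$ of a common dimension, some algorithm returns a $(C\epsilon/\sqrt\delta)$-stationary point with probability at least $1-8\delta$.
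It selects this point afterwards from the list of its queries.
\end{enumerate}
Both statements also hold with $\fI_q$ in place of $\fI$.
\end{theorem}

Part (a) adds only $O(\log((N+1)/\delta))$ variables.
It transfers lower bounds which say that no query is stationary, as zero-chain arguments do.
Part (b) also transfers distributional lower bounds which only say that the output is not stationary.
The distinction matters with noisy oracles, where an algorithm may visit a stationary point without knowing it.
To prove (b), we hide the unknown instance among independent known ones and let the known ones identify a good query.
This step uses the exponential mechanism \citep{mcsherry2007mechanism}, in the spirit of the monitor argument of \citet{bassily2016algorithmic}.

For the SFO model, we need the following bound for \emph{smooth} functions.
It is the case $L_1=0$ of \citet[Lemma 4.4 and the proof of Theorem 4.5]{liang2026complexity}. For $p=2$, it is due to \citet{arjevani2023lower}.

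\begin{lemma}\label{lem:smooth}
There is a numerical constant $C_0$ such that, if $p\in(1,2]$ and $L\Delta_0\ge C_0\epsilon^2$, then some random instance in $\fI(L,\Delta_0,\sigma)$ has the following property.
For every SFO algorithm, with probability at least $1/2$, none of the first $c_pL\Delta_0\epsilon^{-2}(1+(\sigma/\epsilon)^r)$ queries is $\epsilon$-stationary.
\end{lemma}

Applying the transfer at every admissible level $g\ge\epsilon$ gives the quantity $\fQ$ from (\ref{eq:Q}).

\begin{theorem}\label{thm:lower}
For every profile $\ell$ and all $p\in(1,2]$, $\Delta,\epsilon>0$ and $\sigma\in[0,\infty)$, it holds that
\[
m_\epsilon(\ell,\Delta,\sigma)\ge c_p\,\fQ\big((1-\eta)\Delta\big).
\]
\end{theorem}

\section{Sharp Analysis for Arbitrary Profiles}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight for every profile, up to one logarithmic factor.

\subsection{Normalized Descent with Adaptive Batch Sizes}

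The supremum in (\ref{eq:Q}) may be attained at any level, so the batch size and the step length should both follow the current gradient norm.
Algorithm~\ref{alg:descent} refines its estimate until the relative error is small.
It then takes a step of the type analyzed by \citet{tyurin2025unified}.
It uses the median-of-means estimator of \citet{nemirovski1983problem}.

\begin{lemma}\label{lem:mean}
For $\tau>0$ and $\delta\in(0,1/2]$, there is a procedure $\mathrm{Estimate}(\vx,\tau,\delta)$ that makes at most $C_p(1+(\sigma/\tau)^r)\log(1/\delta)$ SFO calls and returns $\hat\vg$ such that $\Norm{\hat\vg-\nabla f(\vx)}\le\tau$ with probability at least $1-\delta$.
If $\sigma=0$, one call suffices.
\end{lemma}

\begin{algorithm}[t]
\caption{Normalized descent with adaptive batch sizes}\label{alg:descent}
\begin{algorithmic}
\STATE Set $\zeta=\eta/10$ and $\tau_j=2^j\zeta\epsilon/(1+\zeta)$, and let $J\ge0$ be the least integer with $\tau_J\ge\sigma$
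\STATE Set $\vx=\vzero$ and $j=J$; if $I(\epsilon)>\Delta$, then output $\vx$ and stop
\FOR{$i=1,2,\dots$}
\STATE $\hat\vg=\mathrm{Estimate}(\vx,\tau_j,1/(200i^2))$
\IF{$\Norm{\hat\vg}\ge\tau_j/\zeta$}
\STATE $\vx\leftarrow\vx-\zeta\hat\vg/\ell\big((1+2\zeta)\Norm{\hat\vg}\big)$ and $j\leftarrow J$
\ELSIF{$j>0$}
\STATE $j\leftarrow j-1$
\ELSE
\STATE Output $\vx$ and stop
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Upper Complexity Bound}

\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:lower}, let $\fQ_+:=\fQ((1+\eta)\Delta)$. Then Algorithm~\ref{alg:descent} gives
\[
m_\epsilon(\ell,\Delta,\sigma)\le C_p\,\fQ_+\log(2+\fQ_+).
\]
If $\sigma=0$ or if $\ell(g)/g$ is nonincreasing, then $m_\epsilon(\ell,\Delta,\sigma)\le C_p\fQ_+$.
\end{theorem}

The value $\fQ(\Delta)$ is finite for $\Delta<I(\infty)$, since the levels in (\ref{eq:Q}) then form a compact set.
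It is infinite for $\Delta\ge I(\infty)$, since $I(\infty)<\infty$ forces $\ell(g)/g^2$ to be unbounded as $g\to\infty$.
As $\eta$ is arbitrary, we obtain two exact thresholds.

\begin{corollary}\label{cor:thresholds}
The complexity $m_\epsilon(\ell,\Delta,\sigma)$ is zero if $\Delta<I(\epsilon)$, is positive and finite if $I(\epsilon)<\Delta<I(\infty)$, and is infinite if $\Delta>I(\infty)$.
\end{corollary}

Three examples illustrate the formula.
\begin{itemize}[leftmargin=0.7cm]
\item Let $\ell(g)=L_0+L_\alpha g^\alpha$ with $\alpha\le2$, and let $\Delta\ge2I(\epsilon)$.
The supremum is attained at $g=\epsilon$, and the complexity has order $(L_0\epsilon^{-2}+L_\alpha\epsilon^{\alpha-2})\Delta(1+(\sigma/\epsilon)^r)$.
A logarithmic gap remains only if $\alpha>1$ and $\sigma>0$.
\item For $\alpha>2$ and $L_0,L_\alpha>0$, no dimension-free bound exists, even with exact gradients, once
\[
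\Delta>I(\infty)=\frac{\pi}{\alpha\sin(2\pi/\alpha)}\,L_0^{2/\alpha-1}L_\alpha^{-2/\alpha}.
\]
Below this value the complexity is finite.
\item The profile $\ell(g)=1+g^2\log({\rm e}+g)$ is superquadratic, but $I(g)=\log\log g+O(1)$ is unbounded.
For fixed $\epsilon$ and $\sigma$, the complexity is always finite and equals ${\rm e}^{(1+o(1))\Delta}$ as $\Delta\to\infty$.
\end{itemize}

\subsection{Related Work}

Table~\ref{table} places these bounds next to earlier ones.
\citet{li2023convex} analyze constant-step methods for subquadratic $\ell$, and they show that constant-step gradient descent can be exponentially slow for quadratic $\ell$.
\citet{tyurin2025unified} obtains a decrease of order $g^2/\ell(2g)$ per exact gradient step at level $g$.
Our upper bound for $\sigma=0$ is a minor refinement of that analysis, and Theorem~\ref{thm:lower} shows that no algorithm does better.
Lower bounds for convex $(L_0,L_1)$-smooth problems are given by \citet{rudomanov2026descending}.

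\begin{table}[t]
\centering\small
\caption{First-order complexity under (\ref{eq:intro}), where $T=\ell(\epsilon)\Delta/\epsilon^2$ and $B=1+(\sigma/\epsilon)^r$.}\label{table}
\vskip0.15cm
\begin{tabular}{llccc}
\toprule
Reference & Profile & Noise & Upper bound & Lower bound\\
\midrule
\citet{carmon2020lower} & constant & $\sigma=0$ & $O(T)$ & $\Omega(T)$\\
\citet{arjevani2023lower} & constant & $p=2$ & $O(TB)$ & $\Omega(TB)$\\
\citet{tyurin2025unified} & $L_0+L_\alpha g^\alpha$, $\alpha\le2$ & $\sigma=0$ & $O(T)$ & --\\
\citet{liang2026complexity} & $L_0+L_1g$, $L_0>0$ & $p\in(1,2]$ & $O(TB)$ & $\Omega(TB)$\\
\midrule
Theorems~\ref{thm:lower} and~\ref{thm:upper} & arbitrary & $p\in(1,2]$ & $\tilde O(\fQ((1+\eta)\Delta))$ & $\Omega(\fQ((1-\eta)\Delta))$\\
\bottomrule
\end{tabular}
\end{table}

Hiding part of a function along a random direction is a standard device \citep{nemirovski1983problem,carmon2020lower}.
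The closest construction to ours is that of \citet{liang2026complexity}, who make the curvature of one specific chain decay with its gradient.
The new step here is the removal of all stationary points of an arbitrary function, with constants that do not depend on its dimension.

\section{Consequences for Variance Reduction, Networks, and Benign Landscapes}\label{sec:other}

For the first two consequences, let $L_0,L_1\ge0$, not both zero, and put
\[
T:=\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}.
\]
In this section we take $\eta=1/2$, so $c$ and $C$ are numerical constants.

An instance is \emph{averaged $(L_0,L_1)$-smooth} \citep{reisizadeh2023variance} if (\ref{eq:twopoint}) holds with $\Norm{\nabla f(\vx;\xi)-\nabla f(\vy;\xi)}_{L^2}$ on the left.
We use two known bounds for the class $\fI_2(L,\Delta,\sigma)$ with $p=2$, in which $T_L:=L\Delta/\epsilon^2$.
Each provides a random instance on which every algorithm with the stated budget fails with probability at least $1/2$.
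\begin{itemize}[leftmargin=0.7cm]
\item If each seed is queried at a fixed number of simultaneous points and $T_L\ge C(1+\sigma/\epsilon)$, the budget is $cT_L(1+\sigma/\epsilon)$ seeds \citep[Theorem 3, its proof, and Section 5.1]{arjevani2023lower}.
\item For finite sums with $\sigma=\infty$, $n\ge2$ and $T_L\ge C\sqrt n$, the budget is $c\sqrt n\,T_L$ component gradients \citep[Theorem 3 and its proof]{fang2018spider}.
\end{itemize}

\begin{corollary}\label{cor:vr}
Under averaged $(L_0,L_1)$-smoothness, finding an $\epsilon$-stationary point with probability $0.99$ requires:
\begin{enumerate}
\item $\Omega(T(1+\sigma/\epsilon))$ seeds in the multi-point model with variance $\sigma^2$, if $T\ge C(1+\sigma/\epsilon)$;
\item $\Omega(\sqrt n\,T)$ component gradients for finite sums, if $n\ge2$ and $T\ge C\sqrt n$.
\end{enumerate}
\end{corollary}

Both bounds are attained by $(L_0,L_1)$-SPIDER \citep{reisizadeh2023variance}.
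Its analysis assumes $\epsilon=O(L_0/L_1)$, which holds after increasing $L_0$ to $L_0+CL_1\epsilon$.

In the decentralized model, agent $i$ of a graph holds the component $f_i$ and communicates with its neighbors once per round.
An algorithm is \emph{zero-respecting} if each agent only uses coordinates that are nonzero in a gradient it has computed or received.
For $1\le D<n$ and $T_L\ge C$, \citet[Theorem 1 and its proof]{lu2021optimal} give a graph of diameter $D$ and $L$-smooth components with the following property.
No zero-respecting algorithm produces an $\epsilon$-stationary point at any agent within $cDT_L$ rounds.

\begin{corollary}\label{cor:network}
If $1\le D<n$ and $T\ge C$, then on some graph with $n$ agents and diameter $D$, zero-respecting algorithms need $\Omega(DT)$ rounds.
This holds even if the objective and all its components are $(L_0,L_1)$-smooth.
\end{corollary}

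Finally, Theorem~\ref{thm:extension}(d) is informative even for a constant profile.
It turns lower bounds for stationarity into lower bounds for minimization under a Polyak--\L ojasiewicz inequality on a sublevel set.
For the global inequality and exact gradients, see \citet{yue2023lower}.

\begin{corollary}\label{cor:pl}
Let $p\in(1,2]$ and $L/\mu\ge C$. Consider the instances in $\fI(L,\Delta,\sigma)$ that satisfy $\Norm{\nabla f}^2\ge2\mu(f-\inf f)$ wherever $f-\inf f\le\Delta$.
Reaching $f(\hat\vx)-\inf f\le\Delta/4$ with probability $0.99$ requires $c_p(L/\mu)(1+(\sigma/\sqrt{\mu\Delta})^r)$ SFO calls.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

A curvature bound that shrinks below the gradient level $\epsilon$ uses up $I(\epsilon)$ of the initial gap.
We have shown that, in dimension-free oracle models, it makes the problem no easier beyond this and constant factors.
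Smooth lower bounds therefore transfer to every profile, and they determine the SFO complexity up to a logarithm.
We do not know whether that logarithm is needed for superlinear profiles with noise.
The transfer adds variables and relies on a hidden direction.
It thus does not cover fixed dimension, limits on memory or bits, quantum queries, or oracles that reveal entire sample functions.

\section*{AI Disclosure}
This paper and its proofs were written by an AI system, Claude, and have not been refereed.

\appendix

\section{The Proofs for Results in Sections \ref{sec:pre} and \ref{sec:construction}}

\subsection{The Proof of Lemma~\ref{lem:basic}}

\paragraph{Statement (a).}
We may assume that $\nabla f(\vx)\ne\vzero$ and $\inf f>-\infty$.
The gradient is locally Lipschitz, so the flow $\dot\vx=-\nabla f/\Norm{\nabla f}$ from $\vx$ has a maximal solution on some interval $[0,t_*)$.
Let $G(t):=\Norm{\nabla f(\vx(t))}$. Then $|G'|\le\ell(G)$ almost everywhere, which gives
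\[
f(\vx)-\inf f\ge\int_0^tG\ge-\int_0^t\frac{GG'}{\ell(G)}=\int_{G(t)}^{G(0)}\frac{\tau\,{\rm d}\tau}{\ell(\tau)}.
\]
If $t_*<\infty$, the flow converges to a point, which is stationary by maximality.
If $t_*=\infty$, then $G$ is integrable on $[0,\infty)$.
In both cases $\inf_tG(t)=0$, and the claim follows.

\paragraph{Statement (b).}
Both inequalities follow from the monotonicity of $\ell$. For the second one, note that $I(ag)=a^2\int_0^gt\,{\rm d}t/\ell(at)$.

\paragraph{Statement (c).}
The first claim follows by letting both points in (\ref{eq:twopoint}) tend to a common limit.
For the converse, the function $\varphi:=L_0+L_1\Norm{\nabla f}$ satisfies $\varphi'\le L_1\varphi/2$ along the unit-speed segment from $\vx$ to $\vy$.
Hence $\varphi\le\sqrt{\rm e}\,\varphi(\vx)\le2\varphi(\vx)$ on this segment.
Integrating the bound $\varphi/2$ on $\lip\nabla f$, or on $\lip_q\nabla f(\cdot;\xi)$, proves the claim. \qed

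\subsection{The Proof of Lemma~\ref{lem:gate}}

We work in the units (\ref{eq:units}).
The function $\vy\mapsto h(\vy)+\Norm{\vy-\vx}^2$ is $1$-strongly convex and $3$-smooth, and its gradient at $\vx$ is $\nabla h(\vx)$.
Denoting its minimizer by $\vy(\vx)$, we obtain
\begin{equation}\label{eq:moreau}
\tfrac16\Norm{\nabla h(\vx)}^2\le\gamma(\vx)\le\tfrac12\Norm{\nabla h(\vx)}^2\qquad\text{and}\qquad\Norm{\vx-\vy(\vx)}\le\Norm{\nabla h(\vx)}.
\end{equation}
The optimality condition $2(\vx-\vy(\vx))=\nabla h(\vy(\vx))$ shows that $\vy(\cdot)$ is $2$-Lipschitz.
By Danskin's theorem, $\nabla\gamma(\vx)=\nabla h(\vx)-\nabla h(\vy(\vx))$.
Thus $\nabla\gamma$ is $3$-Lipschitz and $\Norm{\nabla\gamma}\le\Norm{\nabla h}$.

The function $\omega$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $-2\le\omega'\le0$.
If $\chi(\vx)<1$, then $\gamma(\vx)>\Gamma$, so (\ref{eq:moreau}) gives $\Norm{\nabla h(\vx)}^2>2\Gamma>64$.
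If $\Norm{\nabla h(\vx)}^2>12\Gamma$, then $\gamma>2\Gamma$ near $\vx$. This proves (a).
The chain rule gives the first bound in (b).
The second bound follows because $\chi$ vanishes locally unless $\Norm{\nabla\gamma}^2\le\Norm{\nabla h}^2\le12\Gamma$. \qed

\subsection{The Proof of Lemma~\ref{lem:u}}

We use $M\ge16$ and the following facts, which are immediate from the definitions.
\begin{itemize}[leftmargin=0.7cm]
\item $0\le\psi(t)\le\max\{t,0\}$ for all $t$, and $\psi(t)=t-1/2$ for $t\ge1$.
\item $0\le\beta\le M+5$ and $\beta'\le0$. Moreover, $\beta'=-1$ on $[-M-2,1]$ and $\beta=0$ on $[2,\infty)$.
\item The functions $\nu,\rho,R$ are $1$-Lipschitz, and their Hessians have norms at most $1/\nu,1/\rho,1/R$, respectively.
\item $\Norm{\nabla w}\le M+1$, $\Norm{\nabla^2w}\le1/\nu$, and $w\le M\nu$.
\end{itemize}

\paragraph{Statement (a).}
The derivatives of $\Lambda$ vanish unless $\rho\le w\le2\rho$.
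On that set, $\nu\ge\rho/M$, so $\Norm{\nabla^2w}\le M/\rho$.
The quotient rule then gives $\Norm{\nabla(w/\rho)}\le C/\rho$ and $\Norm{\nabla^2(w/\rho)}\le C/\rho^2$, which proves the bounds on $\Lambda$.

Since $h\ge0$ is $1$-smooth, we have $\Norm{\nabla h}^2\le2h$. Therefore
\[
h(\vx)\le h(\vzero)+\Norm{\nabla h(\vzero)}\Norm\vx+\tfrac12\Norm\vx^2\le2\Delta_0+\Norm\vx^2\le2\rho^2,\qquad\Norm{\nabla h(\vx)}\le2\rho.
\]
It follows that $\lip\nabla(\Lambda h)\le1+2\Norm{\nabla h}\Norm{\nabla\Lambda}+h\Norm{\nabla^2\Lambda}\le C$.
The terms $s$, $\psi(w)$ and $\chi\beta(w)$ have $C$-Lipschitz gradients by the facts above and Lemma~\ref{lem:gate}(b).

\paragraph{Statement (b).}
Differentiating (\ref{eq:u}) gives
\[
\nabla_\vz u=\frac{(1+\lambda)\vz}{\nu}+\frac{2\vz}{R}-M\lambda\vv,\qquad\text{where}\quad\lambda:=S(w)-\chi\beta'(w)-\frac{\omega'(w/\rho)\,h}{\rho}.
\]
All three contributions to $\lambda$ are nonnegative. We distinguish three cases.

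\emph{Case 1: $\lambda\ge1$.} Then $\inner{\nabla_\vz u}{\vv}\le3-(M-1)\lambda\le-1$.

\emph{Case 2: $w\le-M-2$.}
Here $\Norm\vz>1$, since otherwise $w\ge-M-\sqrt2$.
Also $M\inner\vv\vz\le\nu-1\le\Norm\vz$, so $\inner{\vv}{\vz}\le\Norm\vz/2$.
We can write $\nabla_\vz u=a\vz/\Norm\vz-b\vv$ with $a\ge1/\sqrt2$ and $b\ge0$. Thus
\[
\Norm{\nabla_\vz u}^2\ge a^2-ab+b^2\ge\tfrac34a^2>\tfrac14.
\]

\emph{Case 3: $\lambda<1$ and $w>-M-2$.}
From $S(w)<1$ we get $w<1$. Hence $\beta'(w)=-1$, and $\lambda<1$ forces $\chi<1$.
Since $w<1\le\rho$, we have $\Lambda=1$ nearby, so $\nabla_\vx u=\nabla h+2\vx/R+\beta(w)\nabla\chi$.
Lemma~\ref{lem:gate} and the choice $\Gamma=4(M+5)$ give $\Norm{\nabla_\vx u}\ge\Norm{\nabla h}/2-2>2$.

\paragraph{Statement (c).}
If $\vz\notin\fK_\vv$, then $w\le\Norm\vz-\nu<0$, so $\Lambda=1$ and $\psi(w)=0$ nearby.
This applies to the origin, where $u\le\Delta_0+1+2\sqrt{1+\Delta_0}+M+5\le2\Delta_0+C$.

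\paragraph{Statement (d).}
We always have $u\ge\nu+2R-\max\{w,0\}$. Hence $u\le0$ implies $w>2\rho\ge2$.
On the open set $\{w>2\rho\}$, both $\Lambda$ and $\beta(w)$ vanish, and
\[
u=2\nu+2R-M\inner\vv\vz+\tfrac12.
\]
This gives $\big|\Norm{\nabla u}-M\big|\le4$ and, since $R\ge\nu$, also $\Norm{\nabla^2u}\le4/\nu$.
When $u\le0$, the same formula shows that $|u|\le M\nu$.
Finally, $u(\vzero,t\vv)\to-\infty$ as $t\to\infty$. \qed

\subsection{The Proof of Theorem~\ref{thm:extension}}

We work in the units (\ref{eq:units}).
The constants in Lemma~\ref{lem:u} do not depend on $c$.
We choose $c$ such that $1/c$ exceeds these constants and $4/\kappa$.

\paragraph{Smoothness.}
Where $u>-\Delta_0$, we have $f_\vv=u$ locally.
Lemma~\ref{lem:u}(a) and (b) then give $\lip\nabla f_\vv\le1/c=\bar\ell(\Norm{\nabla f_\vv})$.

Now consider a point with $u\le-\Delta_0$, and write $\theta$ for $\theta(u)$.
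By Lemma~\ref{lem:u}(d) and (\ref{eq:constants}),
\begin{equation}\label{eq:deepgrad}
\Norm{\nabla f_\vv}=\frac\theta{\theta_0}\Norm{\nabla u}\ge(1+\kappa)\theta.
\end{equation}
By (\ref{eq:theta}), the derivative of $\theta(\cdot)$ equals $\bar\ell(\theta(\cdot))/A$ where $0<\theta(\cdot)<\theta_0$, and $\theta(\cdot)$ is constant on each side of that interval.
Since $\bar\ell$ is continuous, the local Lipschitz constant of $\theta(\cdot)$ is at most $\bar\ell(\theta(\cdot))/A$ everywhere. Hence
\[
\lip\nabla f_\vv\le\frac{\bar\ell(\theta)}{A\theta_0}(M+4)^2+\frac{\theta}{\theta_0}\lip\nabla u=(1-\kappa)\bar\ell(\theta)+\frac{\theta}{\theta_0}\lip\nabla u.
\]
We claim that the last term is at most $\kappa\bar\ell((1+\kappa)\theta)$.
This is clear if $\theta=0$.
If $(1+\kappa)\theta>\theta_0$, then the term is at most $4\le\kappa/c=\kappa\bar\ell((1+\kappa)\theta)$, because $\theta_0>1/2$.
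In the remaining case, (\ref{eq:theta}) gives
\[
|u|\ge A\int_\theta^{(1+\kappa)\theta}\frac{{\rm d}\tau}{\bar\ell(\tau)}\ge\frac{A\kappa\theta}{\bar\ell((1+\kappa)\theta)}.
\]
Using $A\theta_0\ge M^2$ and $M=4/\kappa^2$, we obtain
\[
\frac\theta{\theta_0}\cdot\frac{4M}{|u|}\le\frac{4M}{A\theta_0\kappa}\,\bar\ell((1+\kappa)\theta)\le\kappa\,\bar\ell((1+\kappa)\theta).
\]
The claim and (\ref{eq:deepgrad}) show that $f_\vv$ is $\bar\ell$-smooth.

\paragraph{The optimality gap.}
We have $\inf f_\vv=\inf\phi$, because $\inf u=-\infty$.
For $t\le-\Delta_0$, a change of variables gives
\begin{equation}\label{eq:drop}
\phi(t)-\inf\phi=\frac A{\theta_0}\int_0^{\theta(t)}\frac{\tau\,{\rm d}\tau}{\bar\ell(\tau)}.
\end{equation}
Combining this identity at $t=-\Delta_0$ with Lemma~\ref{lem:u}(c) yields
\[
f_\vv(\vzero,\vzero)-\inf f_\vv\le(2\Delta_0+C)+\Delta_0+(1+\eta)\big(I(\tfrac12)+c\theta_0^2/2\big).
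\]
One unit of function value equals $4\epsilon^2/(c\ell(\epsilon))$ in the original scale. This completes the proof of (a).

\paragraph{The remaining statements.}
Statement (b) follows from Lemmas~\ref{lem:u}(c) and~\ref{lem:gate}(a).
If $\vz\notin\fK_\vv$, then $f_\vv=u>0$ nearby, while $\inf f_\vv\le-\Delta_0$. Together with Lemma~\ref{lem:u}(b), this gives (c).
If $\Norm{\nabla f_\vv}\le1/2$, then $u<-\Delta_0$, and (\ref{eq:deepgrad}) gives $\theta\le\Norm{\nabla f_\vv}\le1/2$.
Now (d) follows from (\ref{eq:drop}). \qed

\section{The Proofs for Results in Section \ref{sec:lower}}

\subsection{The Proof of Lemma~\ref{lem:samples}}

We work in the units (\ref{eq:units}).
The functions $e_0$ and $e_1$ and their gradients have mean zero, so (\ref{eq:samples}) is an instance with mean $f_\vv$.
Statement (b) follows from Theorem~\ref{thm:extension}(b), since $\Lambda=1$ near every point with $\vz\notin\fK_\vv$.

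The gradient noise of (\ref{eq:samples}) equals
\[
\big(\Lambda\nabla e(\vx;\xi)+(1-\Lambda)\nabla e(\vzero;\xi),\ \vzero\big)+e_1(\vx;\xi)\nabla\Lambda.
\]
We have $e_1(\vx;\xi)=\int_0^1\inner{\nabla e(t\vx;\xi)-\nabla e(\vzero;\xi)}{\vx}\,{\rm d}t$, so Minkowski's inequality gives $\Norm{e_1(\vx;\xi)}_{L^p}\le2\sigma\rho$.
By Lemma~\ref{lem:u}(a), the noise has $L^p$ norm at most $C\sigma$.

Now suppose that $h(\cdot;\xi)\in\fI_q(1,\Delta_0,\sigma)$.
Then $\nabla e_1$ is $2$-Lipschitz as a map into $L^q$, which gives $\Norm{\nabla e_1}_{L^q}\le2\rho$ and $\Norm{e_1}_{L^q}\le\rho^2$. Hence
\[
\lip_q\nabla(\Lambda e_1)\le2+4\rho\Norm{\nabla\Lambda}+\rho^2\Norm{\nabla^2\Lambda}\le C.
\]
Where $u>0$, we obtain $\lip_q\nabla f_\vv(\cdot;\xi)\le C$ with a constant that does not depend on $c$.
After decreasing $c$, this is at most $1/c=\bar\ell(\Norm{\nabla f_\vv})$.
Where $u\le0$, we have $\Lambda=0$ nearby, so $f_\vv(\cdot;\xi)-f_\vv$ is locally affine.
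Then (\ref{eq:averaged}) follows from Theorem~\ref{thm:extension}(a). \qed

\subsection{The Proof of Theorem~\ref{thm:transfer}}

\paragraph{Statement (a).}
Let $k:=\lceil2M^2\log((N+1)/\delta)\rceil$.
Given the instance $h(\cdot;\xi)$, the algorithm $\mathsf B$ runs $\mathsf A$ on $\BR^d\times\BR^k$ and answers according to $h(\vx;\xi)+s(\vx,\vz)$.
Each query $(\vx,\vz)$ becomes one query at $\vx$, with the same handle and at the same time.
Thus $\mathsf B$ respects the rules and the budget.

For the analysis, draw $\vv$ uniformly from the unit sphere, independently of this run.
For each fixed $\vz$, the bound on spherical caps gives $\BP(\vz\in\fK_\vv)\le{\rm e}^{-k/(2M^2)}$ \citep[Lemma 2.2]{ball1997}.
Let $E_1$ be the event that neither a query nor the output of $\mathsf A$ has its $\vz$-part in $\fK_\vv$.
A union bound gives $\BP(E_1)\ge1-\delta$.
Let $E_2$ be the event that every query satisfies $\Norm{\nabla h(\vx)}>C\epsilon$.

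Now run $\mathsf A$ on $f_\vv(\cdot;\xi)$ with the same seeds and the same internal randomness.
On $E_1\cap E_2$, induction over the queries and Lemma~\ref{lem:samples}(b) show that the two runs coincide.
By Theorem~\ref{thm:extension}(c), the output is then not $\epsilon$-stationary for $f_\vv$.
By Lemma~\ref{lem:samples}(a), such a failure has probability at most $\delta$.
Therefore $\BP(E_2)\le2\delta$.

\paragraph{Statement (b).}
Let $K:=\lceil\log(N+2)/\delta\rceil$ and choose $i_*\in[K]$ uniformly at random.
We let $h_{i_*}$ be the unknown instance and draw the other instances $h_i$ independently from the given distribution. Define
\[
H(\vx_1,\dots,\vx_K;\xi):=\frac1K\sum_{i=1}^Kh_i(\sqrt K\vx_i;\xi_i).
\]
The seeds $\xi_i$ are independent in the stochastic case, and they all equal the chosen index in the finite-sum case.
The mean $H$ is $L$-smooth and has gap at most $\Delta_0$. It satisfies
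\begin{equation}\label{eq:sum}
\Norm{\nabla H}^2=\frac1K\sum_{i=1}^K\big\|\nabla h_i(\sqrt K\vx_i)\big\|^2.
\end{equation}
The same identity holds for the noise and for gradient differences.
By the triangle inequality in $L^{p/2}$ and $L^{q/2}$, the instance $H(\cdot;\xi)$ lies in the same class as the $h_i(\cdot;\xi_i)$.

We run $\mathsf B$ on $H(\cdot;\xi)$. Each of its queries requires one query to the unknown instance.
For the $t$th query $(\vx_{t,1},\dots,\vx_{t,K})$, let $b_{t,i}\in\{0,1\}$ indicate that $\|\nabla h_i(\sqrt K\vx_{t,i})\|>C\epsilon/\sqrt\delta$, and let $b_t:=\sum_ib_{t,i}$.
Define distributions over the queries by
\[
\pi(t)\propto{\rm e}^{-b_t}\qquad\text{and}\qquad\pi_i(t)\propto{\rm e}^{-(b_t-b_{t,i})}.
\]
Comparing the weights and the normalizing sums gives $\pi_i(t)\le{\rm e}\,\pi(t)$.
The distribution $\pi_{i_*}$ can be computed from the known instances.
We draw $t\sim\pi_{i_*}$ and return $\sqrt K\vx_{t,i_*}$.

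The instances are independent and identically distributed for every value of $i_*$.
Hence $i_*$ is independent of the instances and of the run of $\mathsf B$.
Conditioned on these, the failure probability is
\[
\frac1K\sum_{i=1}^K\sum_t\pi_i(t)b_{t,i}\le\frac{\rm e}K\sum_t\pi(t)b_t\le\frac{\rm e}K\Big(\log N+\min_tb_t\Big).
\]
The last step holds because $\sum_t\pi(t)b_t$ equals the entropy of $\pi$ minus $\log\sum_t{\rm e}^{-b_t}$.
By (a) and (\ref{eq:sum}), with probability at least $1-2\delta$, some query has $b_t\le\delta K$.
The total failure probability is thus at most $2\delta+2{\rm e}\delta\le8\delta$. \qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

Suppose that an algorithm with $N$ queries succeeds on $\fI(\ell,\Delta,\sigma)$.
Fix $g\ge\epsilon$ with $I(g)\le(1-\eta)\Delta$, and set $T_g:=\Delta\ell(g)/g^2$.
We show that $N\ge c_pT_g(1+(\sigma/g)^r)$.
Let $C_1$ be a sufficiently large constant that depends only on $\eta$.

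\paragraph{The case $T_g\ge C_1$.}
We apply Theorem~\ref{thm:transfer}(a) at accuracy $g$, with $\Delta_0=\eta^2\Delta/6$, noise level $\sigma/C$ and $\delta=0.01$.
This is legitimate, because $\epsilon$-stationary points are $g$-stationary and
\[
\Delta_1\le(1-\eta^2)\Delta+\eta^2\Delta/2+C\Delta/C_1\le\Delta.
\]
We obtain an algorithm that, within $N$ calls and with probability at least $0.98$, queries a $Cg$-stationary point on every instance in $\fI(c\ell(g),\Delta_0,\sigma/C)$.
Since $C_1$ is large, Lemma~\ref{lem:smooth} applies at accuracy $Cg$ and gives the claim.

\paragraph{The case $T_g<C_1$.}
It suffices to prove that $N\ge c_p(1+(\sigma/g)^r)$.
Let $G:=g/\sqrt{1-\eta}>\epsilon$, so that $I(G)\le\Delta$ by Lemma~\ref{lem:basic}(b).
Define $\varphi:\BR\to\BR$ by $\varphi'(x)=G$ for $x\ge0$, and by $\int_{\varphi'(x)}^G{\rm d}\tau/\ell(\tau)=-x$ for $x<0$, with $\varphi'(x)=0$ if there is no solution.
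Then $\varphi$ is $\ell$-smooth and $\varphi(0)-\inf\varphi=I(G)$.

Consider the two instances $f_\pm(x;\xi):=\xi\varphi(\pm x)/a$, where $\xi\sim\mathrm{Bernoulli}(a)$ and
\[
a:=\min\big\{1,(2G^p/\sigma^p)^{1/(p-1)}\big\},
\]
with $a:=1$ if $\sigma=0$.
They are noiseless if $a=1$, and in general $\BE|\xi/a-1|^p\le2a^{1-p}$. Hence both lie in $\fI(\ell,\Delta,\sigma)$.
Their $\epsilon$-stationary points have opposite signs.
With probability at least $1-Na$, all answers are zero.
So the algorithm fails on one of the two instances with probability at least $(1-Na)/2$.
It follows that $N\ge0.98/a\ge c_p(1+(\sigma/g)^r)$.

Taking the supremum over $g$ completes the proof. \qed

\section{The Proofs for Results in Section \ref{sec:upper}}

\subsection{The Proof of Lemma~\ref{lem:mean}}

The average of $b$ stochastic gradients has expected error at most $2\sqrt2\sigma b^{-1/r}$; see \citet[Lemma 4.3]{liu2025nonconvex} and \citet[Lemma C.3]{liang2026complexity}.
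For $b=\lfloor(34\sigma/\tau)^r\rfloor+1$, the error is therefore at most $\tau/3$ with probability at least $3/4$.
We form $\lceil8\log(1/\delta)\rceil$ independent averages.
By Hoeffding's inequality, with probability at least $1-\delta$, more than half of them have error at most $\tau/3$.
In that event, some average is within $2\tau/3$ of more than half of the averages, and every such average has error at most $\tau$.
We return one of them. \qed

\subsection{The Proof of Theorem~\ref{thm:upper}}

If $I(\epsilon)>\Delta$, then $\vzero$ is $\epsilon$-stationary by Lemma~\ref{lem:basic}(a).
We may therefore assume that $I(\epsilon)\le\Delta$ and $\fQ_+<\infty$. Lemma~\ref{lem:basic}(b) then gives
\begin{equation}\label{eq:Qlarge}
\fQ_+\ge\tfrac12\big(1+(\sigma/\epsilon)^r\big).
\end{equation}
Since $\sum_i1/(200i^2)<0.01$, all estimates are accurate with probability at least $0.99$.
We work on this event and halt the algorithm if it ever exceeds the claimed budget.
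An output satisfies $\Norm{\nabla f(\vx)}\le\tau_0/\zeta+\tau_0=\epsilon$.

\paragraph{The decrease in one step.}
Suppose that a step is taken from $\vx$ at level $j$, and that $f(\vx)\le f(\vzero)$.
Put $a:=\Norm{\hat\vg}$, $G:=\Norm{\nabla f(\vx)}$ and $g:=(1+2\zeta)a$.
The estimation error is at most $\zeta a$, so $(1-\zeta)a\le G\le(1+\zeta)a$.
We also have $g\ge(1+2\zeta)\tau_0/\zeta\ge\epsilon$. By Lemma~\ref{lem:basic} and $\zeta=\eta/10$,
\[
I(g)\le\Big(\frac{1+2\zeta}{1-\zeta}\Big)^2I(G)\le(1+\eta)\Delta.
\]
Thus $g$ is an admissible level in the definition of $\fQ_+$.

The step has length $\zeta a/\ell(g)$.
While the gradient norm is at most $g$, the gradient changes at rate at most $\ell(g)$.
Since $G+\zeta a\le g$, the norm cannot reach $g$ before the end of the step.
The gradient therefore stays within $2\zeta a$ of $\hat\vg$ along the step, and $f$ decreases by at least
\begin{equation}\label{eq:decrease}
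\frac{\zeta(1-2\zeta)a^2}{\ell(g)}\ge\frac{cg^2}{\ell(g)}\ge\frac{c\Delta}{\fQ_+}\big(1+(\sigma/g)^r\big).
\end{equation}
By induction, $f(\vx)\le f(\vzero)$ holds at all iterates.

\paragraph{The number of oracle calls.}
We give an estimate at level $j'$ the weight $1+(\sigma/\tau_{j'})^r$.
If a step is taken at level $J$, then the weight spent at that iterate is at most $2$.
If it is taken at level $j<J$, then the test at level $j+1$ failed, so $G\le(1+1/\zeta)\tau_{j+1}$ and $g\le C\tau_j$.
Since $\tau_{j'}<\sigma$ for $j'<J$, a geometric sum bounds the weight spent at that iterate by $C_p(1+(\sigma/g)^r)$.

By (\ref{eq:decrease}), there are finitely many steps, and their total weight is at most $C_p\fQ_+$.
The last iterate adds at most $C_p(1+(\sigma/\epsilon)^r)$, which is covered by (\ref{eq:Qlarge}).
Every weight is at least $1$, so the counter satisfies $i\le C_p\fQ_+$.
Lemma~\ref{lem:mean} now gives the bound, without the logarithm if $\sigma=0$.

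\paragraph{The case of nonincreasing $\ell(g)/g$.}
Here $\ell(g)\le\ell(\epsilon)+\ell(\epsilon)g/\epsilon$, so $f$ is $(2\ell(\epsilon),2\ell(\epsilon)/\epsilon)$-smooth by Lemma~\ref{lem:basic}(c).
On $(L_0,L_1)$-smooth functions, mini-batch normalized SGD achieves $\BE\Norm{\nabla f(\hat\vx)}\le\epsilon$ with $C_p\lceil(L_0+L_1\epsilon)\Delta/\epsilon^2\rceil(1+(\sigma/\epsilon)^r)$ calls \citep[Theorem 5.1]{liang2026complexity}.
Running it at accuracy $\epsilon/100$ and applying Markov's inequality gives the bound $C_p\fQ_+$. \qed

\section{The Proofs for Results in Section \ref{sec:other}}

For Corollaries~\ref{cor:vr} and~\ref{cor:network}, we take $\ell(g)=(L_0+L_1g)/2$ and $\Delta_0=\Delta/4$.
Since $g/\ell(g)$ is nondecreasing, we have $I(\epsilon)\le\epsilon^2/\ell(\epsilon)=2\Delta/T$.
Hence $\Delta_1\le\Delta$ when $T\ge C$, and $L\Delta_0/\epsilon^2$ is a constant multiple of $T$.

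\subsection{The Proof of Corollary~\ref{cor:vr}}

By Lemma~\ref{lem:basic}(c), all instances in $\fI_2(\ell,\Delta,\sigma)$ are averaged $(L_0,L_1)$-smooth.
Theorem~\ref{thm:transfer}(b) with $\delta=0.01$ turns a successful algorithm into one with the same budget for any given random instance in $\fI_2(L,\Delta_0,\sigma/C)$.
The new algorithm returns a $10C\epsilon$-stationary point with probability at least $0.92$.
The two quoted smooth bounds, applied at accuracy $10C\epsilon$, give the claims. \qed

\subsection{The Proof of Corollary~\ref{cor:network}}

Let $h_1,\dots,h_n$ be the components of \citet{lu2021optimal} for the parameters $L$, $\Delta_0$ and $C\epsilon$.
We extend them by (\ref{eq:samples}) with $k=1$.
By Lemma~\ref{lem:samples}(a) with $q=\infty$, the average is $\ell$-smooth and each component has an $\ell(\epsilon)$-Lipschitz gradient.
Following the linear tilt of \citet[Section 6]{liang2026complexity}, we introduce a variable $y\in\BR$ and add $a_iy$ to the $i$th component, where $\sum_ia_i=0$ and $\epsilon\le|a_i|\le2\epsilon$.
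The average is unchanged. Each component now has gradient norm at least $\epsilon$, so it is $\ell$-smooth.
By Lemma~\ref{lem:basic}(c), all these functions are $(L_0,L_1)$-smooth.

We have $\nabla_\vz s(\vx,\vzero)=\vzero$, and $\nabla_\vx s$ is a multiple of $\vx$.
Consider a zero-respecting algorithm up to its first query with $\Norm{\nabla h(\vx)}\le C\epsilon$.
By Lemma~\ref{lem:samples}(b), all its points have $\vz=\vzero$, and their $\vx$-parts are zero-respecting for $h_1,\dots,h_n$.
Such a query therefore takes $\Omega(DT)$ rounds.
By Theorem~\ref{thm:extension}(c), no point with $\vz=\vzero$ is $\epsilon$-stationary. \qed

\subsection{The Proof of Corollary~\ref{cor:pl}}

We apply Theorem~\ref{thm:extension} to the constant profile $\ell\equiv L$, with $\epsilon=\sqrt{2\mu\Delta}$ and $\Delta_0=\Delta/4$.
Then $I(g)=g^2/(2L)$, and $\Delta_1\le\Delta$ when $L/\mu\ge C$.
Where $\Norm{\nabla f_\vv}>\epsilon$, we have $\Norm{\nabla f_\vv}^2>2\mu\Delta$.
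Elsewhere, Theorem~\ref{thm:extension}(d) gives $\Norm{\nabla f_\vv}^2\ge L(f_\vv-\inf f_\vv)$.
So every $f_\vv$ satisfies the required inequality.

By Theorem~\ref{thm:extension}(c), a point with $f_\vv-\inf f_\vv\le\Delta/4$ has $\vz\in\fK_\vv$.
The proof of Theorem~\ref{thm:transfer}(a) uses the guarantee of $\mathsf A$ only on the instances $f_\vv(\cdot;\xi)$, and only through this property of a correct output.
It therefore yields an algorithm that queries a $C\epsilon$-stationary point with probability at least $0.98$ on every instance in $\fI(cL,\Delta/4,\sigma/C)$.
Lemma~\ref{lem:smooth} completes the proof. \qed

\end{document}
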